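# The SEQBIN Constraint Decomposed: Lower Bounds for CHANGE and Its Relatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsirelos, Narodytska and Walsh [1] enforce domain consistency in $O(nd)$ time on CHANGE, SMOOTH, INCREASINGNVALUE and a convex class of SEQBIN constraints. We show that no decomposition into clauses can match this bound when the counter $N$ is a variable. To enforce domain consistency on CHANGE, counting either unequal or equal neighbors, unit propagation needs $\Omega(nd\min(d,\sqrt n))$ clauses. The same bound holds for SMOOTH with a fixed threshold, and for INCREASINGNVALUE when $d\ge 3n$. We also construct a member of the convex class that needs $\Omega(nd\min(n,d))$ clauses. For $d\ge n$ this is tight, since $O(n^2d)$ clauses suffice for every SEQBIN constraint. The lower bounds are unconditional, allow arbitrary auxiliary variables and clause lengths, and apply even if only the lower bound of $N$ has to be pruned.

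## 1 Introduction

A global constraint can be given to a solver in two ways. We can write a dedicated propagator, or we can decompose the constraint into clauses and leave the work to unit propagation. A decomposition needs no new code and takes part in clause learning, but it is only attractive when its size is close to the running time of the propagator. The SEQBIN meta-constraint [2], which counts violations of a binary constraint along a sequence, looks like a good candidate. Katsirelos, Narodytska and Walsh [1] showed that, under a monotonicity assumption, its cost sets have constant size descriptions. This saves a factor of $n$ over dynamic programming, and gives $O(nd)$ propagators for the main special cases.

Our aim is to find out whether decompositions can make the same saving. We prove that for CHANGE with $d\ge\sqrt n$ they lose a factor of $\Omega(\sqrt n)$ against the propagator. For another constraint in the $O(nd)$ class, with $d\ge n$, they lose the whole factor of $n$.

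## 2 Background

The variables $X=[X_1,\dots,X_n]$ take values in $[1,d]$, and $N$ takes values in $[1,n]$. Let $B$ and $C$ be binary constraints. An instantiation of $X$ is *$B$-coherent* if all pairs of neighbors satisfy $B$. Cutting it between all neighbors that violate $C$ splits it into *stretches*. Its *cost* is the number of stretches, that is, the number of violations plus 1. SEQBIN$(N,X,C,B)$ requires $X$ to be $B$-coherent and to have cost $N$. We consider three named cases.

| Constraint | $C(u,v)$ | $B(u,v)$ |
|---|---|---|
| CHANGE | $u=v$ | TRUE |
| SMOOTH with threshold $\tau$ | $\lvert u-v\rvert\le\tau$ | TRUE |
| INCREASINGNVALUE | $u=v$ | $u\le v$ |

A binary constraint is *monotone* if increasing either value of an allowed tuple gives an allowed tuple. It is *row and column convex* if the allowed entries in each row and each column of its matrix are consecutive. The $O(nd)$ bound of [1] covers the named cases, and every case in which $B$ is monotone and $C$ is row and column convex under the same ordering.

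A *state* $D$ is a set of pairs $(i,v)$, meaning that $v$ is in the domain of $X_i$. It is *coherent* if it is nonempty and each of its pairs belongs to a $B$-coherent instantiation within $D$. When $B$ is TRUE, this just says that no domain is empty. We write $\mu(D)$ for the least cost of a $B$-coherent instantiation within $D$. Enlarging $D$ cannot increase $\mu(D)$.

A *decomposition* is a CNF formula over propositions $x_{i,v}$ for $X_i=v$, propositions $y_t$ for $N=t$, and any auxiliary propositions [3]. Clauses that encode the domains count as part of it. Let $U(D)$ be the set of literals obtained by unit propagation from the *initial literals* $\neg x_{i,v}$, $(i,v)\notin D$. Thus a literal of a clause is added whenever the negations of all its other literals are present. We often use the fact that

$$D\subseteq D'\quad\Longrightarrow\quad U(D')\subseteq U(D).\tag{1}$$

## 3 Decomposing SEQBIN

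Our lower bounds use only a small part of domain consistency (DC).

**Definition 1.** *A decomposition* bounds $N$ *if the following hold for every coherent state $D$.*

1. *$U(D)$ contains no complementary literals, and no $\neg x_{i,v}$ with $(i,v)\in D$.*
2. *$U(D)$ contains $\neg y_t$ for all $t<\mu(D)$, but not for $t=\mu(D)$.*

A decomposition on which unit propagation enforces DC bounds $N$. Indeed, when $N$ has its full domain, every pair in a coherent state has a support, and the least supported value of $N$ is $\mu(D)$. The definition applies equally if $y_t$ is read as $N\le t$.

### 3.1 Known bounds

The standard way to decompose SEQBIN is to add a counter to its layered graph and encode the result like a REGULAR constraint [4,5]. We include the argument to fix the number of clauses.

**Proposition 1.** *For every $B$ and $C$, SEQBIN has a decomposition with $O(n^2d)$ clauses on which unit propagation enforces DC.*

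*Proof.* Introduce a proposition $z_{i,v,t}$ for each $i$, $v$ and $1\le t\le i$. Its successors are the $z_{i+1,w,t}$ with $(v,w)\in B\cap C$ and the $z_{i+1,w,t+1}$ with $(v,w)\in B\setminus C$. Each $z_{i,v,t}$ implies the disjunction of its successors if $i<n$, and of its predecessors if $i>1$. Add $x_{i,v}\leftrightarrow\bigvee_t z_{i,v,t}$ and $y_t\leftrightarrow\bigvee_v z_{n,v,t}$, and a linear size encoding of the fact that each variable takes exactly one value.

Every solution extends to a model, so no supported value is pruned. At a fixpoint without conflict, each $z_{i,v,t}$ that is not false lies on a path of such propositions from layer 1 to layer $n$. This path is a solution within the remaining domains. Hence every remaining value has a support. □

Counting alone does not explain the extra factor of $n$, as sums of Booleans have decompositions with $O(n\log^2n)$ clauses [6]. We know of no earlier lower bound above the trivial $\Omega(nd)$ for the constraints studied here.

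The closest work is that of Bessiere et al. [3], who relate decompositions to monotone circuits and deduce a superpolynomial bound for ALLDIFFERENT. Their translation removes cycles by unrolling, which can square the size. This loss is too large for our purposes. For the at-most-one constraint, direct arguments give lower bounds of $2n+\Omega(\sqrt n)$ clauses [7,8]. Polynomial lower bounds for cyclic monotone circuits are known for other functions, such as triangle detection [9].

We argue directly about clauses, and borrow three ideas from circuit complexity. We follow a derivation backwards while it distinguishes two inputs, as in Karchmer and Wigderson [10]. We charge each of many conjunctions to a place where it is first tested, as in the bounds for Boolean matrix product [11,12]. Finally, we use random negative inputs, as in Razborov [13]. The ingredient specific to SEQBIN is a growing chain of states with decreasing costs, which stops a clause from being reused at different costs.

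### 3.2 Separating clauses

Fix a decomposition that bounds $N$, and a coherent *base state* $S$. In this subsection all states are coherent and contain $S$. A clause *fires at $D$ with head $h$* if it contains the literal $h$ and the negations of all its other literals are in $U(D)$. In that case $h\in U(D)$.

**Lemma 1.** *A clause has the same head whenever it fires.*

*Proof.* Suppose it fires at $D$ with head $h$ and at $D'$ with a different head. Then $h\in U(D)$ and $\neg h\in U(D')$. By (1), both literals are in $U(S)$, contrary to Definition 1. □

We denote the head of $c$ by $h(c)$. By (1), a clause that fires at a state also fires at every smaller state.

**Lemma 2.** *Let $P,Q,G_1,\dots,G_r$ be states with $P\subseteq Q\cup G_1\cup\dots\cup G_r$. Suppose $\mu(P)<\mu(Q)$ and $\mu(P)<\mu(G_j)$ for all $j$. Then there is a clause $c$ such that:*

- **(a)** *$c$ fires at $Q$;*
- **(b)** *$h(c)\notin U(P)$, but $h(c)\in U(G_j)$ for all $j$;*
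- **(c)** *for some $j$, $c$ does not fire at $G_j$.*

*Proof.* Let $W$ be the set of literals that are in $U(Q)$ and in every $U(G_j)$, but not in $U(P)$. It contains $\neg y_{\mu(P)}$. Run unit propagation from $Q$, and let $h$ be the first literal of $W$ to appear.

Suppose $h$ is an initial literal $\neg x_{i,v}$, so that $(i,v)\notin Q$. As $h\notin U(P)$, we have $(i,v)\in P$, and therefore $(i,v)\in G_j$ for some $j$. Definition 1 gives $h\notin U(G_j)$, a contradiction.

So $h$ is derived by a clause $c$, which satisfies (a) and (b). Since $h\notin U(P)$, one of the premises $g$ of this step is not in $U(P)$. As $g$ appears before $h$, it is not in $W$. Hence $g\notin U(G_j)$ for some $j$, which gives (c). □

## 4 The CHANGE constraint

**Theorem 1.** *Let $n,d\ge16$. Every decomposition of CHANGE that bounds $N$ has at least $nd\min(d,\sqrt n)/768$ clauses.*

The proof goes as follows. We choose $L$ of order $\min(d,\sqrt n)$ and divide most of the sequence into windows of length $2L$. A window together with a value forms a *gadget*, so there are $\Theta(nd/L)$ gadgets. We then build a chain of $\Theta(L^2)$ states, called levels. At each level, the least cost drops if any gadget has its value available throughout a certain interval. Different levels ask about different intervals. We show that each combination of a level and a gadget costs a clause, giving $\Omega(ndL)$ in all.

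Section 4.1 gives the counting argument. Sections 4.2 and 4.3 build the chain.

### 4.1 Counting clauses

The next lemma holds for any $B$ and $C$. Let $\Gamma$ be a finite set of gadgets and let $S_1\subseteq\dots\subseteq S_m$ be states. For each $k\in[1,m]$ and $g\in\Gamma$, let $T_{k,g}$, $E^0_{k,g}$ and $E^1_{k,g}$ be sets of variable-value pairs. For $a\in\{0,1\}$ and $\xi:\Gamma\to\{0,1\}$, put

$$P_{k,g}=S_k\cup T_{k,g},\qquad G^a_{k,g}=S_k\cup E^a_{k,g},\qquad Q_k(\xi)=S_k\cup\bigcup_{g\in\Gamma}E^{\xi(g)}_{k,g}.$$

**Lemma 3.** *Suppose that $S_1$ and all these states are coherent, and that the following hold for all $k$, $g$ and $\xi$.*

1. **Improvement.** *$\mu(P_{k,g})<\mu(Q_k(\xi))$.*
2. **Covering.** *$T_{k,g}\subseteq E^0_{k,g}\cup E^1_{k,g}$.*
3. **Absorption.** *For each $j<k$, the set $T_{j,g}$ is contained in $E^0_{k,g}$ or in $E^1_{k,g}$.*

*Then every decomposition that bounds $N$ has at least $m|\Gamma|$ clauses.*

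*Proof.* Take $S_1$ as the base state. We say that a clause $c$ *serves* $(k,g)$ if

- $h(c)\notin U(P_{k,g})$,
- $h(c)\in U(G^0_{k,g})\cap U(G^1_{k,g})$, and
- $c$ fails to fire at one or both of $G^0_{k,g}$ and $G^1_{k,g}$.

This notion does not depend on $\xi$. If $\xi(g)=a$ then $G^a_{k,g}\subseteq Q_k(\xi)$, so Improvement gives $\mu(P_{k,g})<\mu(G^a_{k,g})$ for both values of $a$. By Covering and Lemma 2,

$$\text{for all } k,g,\xi,\ \text{ some clause serves }(k,g)\text{ and fires at }Q_k(\xi).\tag{2}$$

Fix a clause $c$. List the pairs it serves as $(k_1,g_1),\dots,(k_s,g_s)$, with $k_1\le\dots\le k_s$.

*The gadgets $g_1,\dots,g_s$ are distinct.* Otherwise $c$ serves $(j,g)$ and $(k,g)$ for some $j<k$. By Absorption, $P_{j,g}\subseteq G^a_{k,g}$ for some $a$. Then $h(c)\in U(G^a_{k,g})\subseteq U(P_{j,g})$, a contradiction.

*For $i\le r\le s$, there is an $a$ such that $c$ does not fire at $G^a_{k_r,g_i}$.* If $k_i=k_r$, this holds because $c$ serves $(k_i,g_i)$. If $k_i<k_r$, Absorption gives an $a$ with $P_{k_i,g_i}\subseteq G^a_{k_r,g_i}$. Were $c$ to fire at the latter state, its head would be in $U(P_{k_i,g_i})$.

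Now choose $\xi$ uniformly at random. If $c$ fires at $Q_{k_r}(\xi)$, it fires at $G^{\xi(g_i)}_{k_r,g_i}$ for every $i\le r$. This excludes one value for each of the $r$ independent bits $\xi(g_1),\dots,\xi(g_r)$, and so has probability at most $2^{-r}$. The expected number of pairs $(k,g)$ such that $c$ serves $(k,g)$ and fires at $Q_k(\xi)$ is therefore at most $\sum_{r\ge1}2^{-r}=1$. By (2), the sum of these expectations over all clauses is at least $m|\Gamma|$. □

### 4.2 Marks and pieces

Let $L\ge1$ and $m=L(L+1)/2$, and assume $n-2m\ge2L+1$. We call the positions $[m+1,n-m]$ the *middle*. List the pairs $(\ell,r)$ with $1\le r\le\ell\le L$ in lexicographic order as $(\ell_1,r_1),\dots,(\ell_m,r_m)$. The *marks of level $k$* are the positions in

$$M_k=[1,\,m+1-k]\ \cup\ \{i\text{ in the middle}: i\equiv r_k \pmod{\ell_k}\}\ \cup\ [n-m+k,\,n].$$

As $k$ grows, the middle marks shift and spread out, while the outer marks retreat towards the ends. Positions 1 and $n$ are always marks.

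Let $x<x'$ be consecutive marks of level $k$. If $x'$ is in the middle, we call $[x,x'-1]$ a *left piece* of level $k$. If $x$ is in the middle, we call $[x+1,x']$ a *right piece* of level $k$. In addition, every single position is both a left and a right piece of every level. A piece is *long* if it has at least two positions.

**Lemma 4.**

1. *If $j\le k$, a piece of level $j$ contains at most one mark of level $k$.*
2. *If $j<k$ and $x<x'$ are consecutive middle marks of level $j$, then $[x,x']$ contains at most one mark of level $k$.*

*Proof.* Part 1 is clear for single positions and for $j=k$. Take a long piece of level $j<k$. It lies within $[m+1-j,\,n-m+j]$, so it contains no outer mark of level $k$. Its only mark of level $j$ is at one of its ends, and any $\ell_j$ consecutive middle positions include a mark of level $j$. Hence it has at most $\ell_j\le\ell_k$ middle positions. These include at most one mark of level $k$.

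For part 2, we have $x'-x=\ell_j\le\ell_k$. If $[x,x']$ contained two marks of level $k$, they would be $x$ and $x'$. This would give $(\ell_j,r_j)=(\ell_k,r_k)$. □

### 4.3 Building the states

We reserve $2L+4$ values for the pieces, in three disjoint groups.

- A single position $i$ gets one of two values, according to the parity of $i$.
- A long left piece ending at $e$ gets one of $L+1$ values, according to $e\bmod(L+1)$.
- A long right piece starting at $s$ gets one of $L+1$ values, according to $s\bmod(L+1)$.

The other $q=d-2L-4$ values are *free*. The state $S_k$ consists of all $(i,v)$ such that $i$ lies in a piece of level at most $k$ with value $v$. Thus $S_1\subseteq\dots\subseteq S_m$, and no domain in $S_1$ is empty. A *run* of a value in a state is a maximal interval of positions whose domains all contain that value.

**Lemma 5.** *No run in $S_k$ contains two marks of level $k$.*

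*Proof.* We show that two pieces with the same value are either nested or separated by at least one position. Every run is then a piece of level at most $k$, and Lemma 4 applies.

The claim is clear for single positions. Consider long left pieces with the same value that end at $e\le e'$. If $e=e'$ they are nested. Otherwise $e'\ge e+L+1$. As $e+1$ is in the middle, $e\ge m$, so $e'>m+L$. A long left piece that starts outside the middle ends just before the first middle mark of its level, and hence before $m+L$. So the second piece lies in the middle and has at most $L$ positions. It starts no earlier than $e'-L+1\ge e+2$. Right pieces are symmetric. □

Choose $w=\lfloor(n-2m)/(2L+1)\rfloor$ *windows* in the middle. Each consists of $2L$ consecutive positions, and any two are separated by at least one position. A window contains at least two marks of every level. Let $\Gamma$ be the set of pairs $g=(W,v)$ of a window and a free value. Number the marks of level $k$ in $W$ from left to right, starting with 1, and let $x<x'$ be the first two. We define

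$$T_{k,g}=\{(i,v): x\le i\le x'\},$$

$$E^a_{k,g}=\{(i,v): i\in W,\ i\text{ is not a mark of level }k\text{ whose number has parity }a\}.$$

*Example 1.* Let $L=3$, and take a window that starts at a position congruent to 1 modulo 6. Levels 4 and 5 correspond to $(\ell,r)=(3,1)$ and $(3,2)$. A bullet shows that the value of the gadget is available.

| Position in window | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Marks of level 5 | | × | | | × | |
| $T_{5,g}$ | | • | • | • | • | |
| $E^0_{5,g}$ | • | • | • | • | | • |
| $E^1_{5,g}$ | • | | • | • | • | • |
| $T_{4,g}$ | • | • | • | • | | |

Only $T_{5,g}$ lets one stretch cover both marks. The earlier set $T_{4,g}$ is absorbed by $E^0_{5,g}$. □

**Lemma 6.** *These sets satisfy Improvement, Covering and Absorption.*

*Proof. Improvement.* In $Q_k(\xi)$, a run of a free value stays inside one window, where the value is missing at every second mark. Together with Lemma 5, this shows that no run contains two marks of level $k$. Each stretch of an instantiation lies within a run, so $\mu(Q_k(\xi))\ge|M_k|$.

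Now let $[x,x']$ be the interval of $T_{k,g}$. The positions before $x$ are partitioned by left pieces of level $k$, one for each mark before $x$. The positions after $x'$ are partitioned by right pieces of level $k$, one for each mark after $x'$. Assign each piece its value, and assign the value of $g$ to $[x,x']$. This instantiation lies within $P_{k,g}$ and has cost at most $|M_k|-1$.

*Covering.* The union of $E^0_{k,g}$ and $E^1_{k,g}$ has the value of $g$ on the whole window.

*Absorption.* For $j<k$, the interval of $T_{j,g}$ contains at most one mark of level $k$ by Lemma 4. One of $E^0_{k,g}$ and $E^1_{k,g}$ keeps the value at that mark, and both keep it at all unmarked positions of the window. □

*Proof of Theorem 1.* Take $L=\lfloor\min(d/4,\sqrt n/2)\rfloor$, so that $L\ge\min(d,\sqrt n)/8$. Then $2m\le2L^2\le n/2$ and $n\ge6L$. Hence $w\ge\lfloor n/(6L)\rfloor\ge n/(12L)$, and in particular $n-2m\ge 2L+1$. Also $q\ge d/2-4\ge d/4$. All our states are coherent, as $B$ is TRUE and no domain is empty. By Lemmas 3 and 6, the number of clauses is at least

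$$mwq\ \ge\ \frac{L^2}{2}\cdot\frac{n}{12L}\cdot\frac d4\ \ge\ \frac{nd\min(d,\sqrt n)}{768}.\qquad\square$$

### 4.4 Related constraints

**Corollary 1.** *Let $d'=\lceil d/(\tau+1)\rceil$ and $n,d'\ge16$. Every decomposition of SMOOTH with integer threshold $\tau\ge0$ that bounds $N$ has $\Omega(nd'\min(d',\sqrt n))$ clauses.*

*Proof.* Carry out the construction on the $d'$ values $1,\tau+2,2\tau+3,\dots$. On these values, $C$ is equality. □

Replacing $C$ by its negation replaces $N$ by $n+1-N$, and so only renames the $y_t$ in a DC decomposition. Theorem 1 and Corollary 1 therefore also hold for DC decompositions of the complementary counts, including the version of CHANGE that counts equal neighbors.

**Corollary 2.** *Let $n\ge16$ and $d\ge3n$. Every decomposition of INCREASINGNVALUE that bounds $N$ has $\Omega(n^{3/2}d)$ clauses.*

*Proof.* Take $L=\lfloor\sqrt n/2\rfloor$. We keep the marks, pieces and windows, and assign values differently. Let $q=d-2n\ge d/3$. A left piece ending at $e$ gets the value $e$. The free values are $n+1,\dots,n+q$. A right piece starting at $s$ gets the value $n+q+s$. In particular, each single position $i$ gets both a low value $i$ and a high value $n+q+i$.

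Pieces with the same value are nested, so Lemma 5 still holds. The instantiation in Lemma 6 uses left pieces, then a free value, then right pieces. It is non-decreasing, so Lemma 6 still holds.

It remains to check coherence. A left piece extends to a non-decreasing instantiation by using low values everywhere else, and a right piece by using high values. A free value at position $i$ extends by using low values before $i$ and high values after it. Hence all the states are coherent, and Lemma 3 gives $mwq=\Omega(n^{3/2}d)$ clauses. □

## 5 Row and column convex $C$

Finally, we show that Proposition 1 cannot be improved for $d\ge n$, even inside the class that [1] propagates in $O(nd)$ time.

**Theorem 2.** *Let $n\ge3$ and $d\ge4$, and put $m=\lfloor n/3\rfloor$ and $p=\lfloor(d-1)/3\rfloor$. There is a row and column convex constraint $C$, depending only on $d$, such that every decomposition of SEQBIN$(N,X,C,\mathrm{TRUE})$ that bounds $N$ has at least $mp\min(m,p)$ clauses.*

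*Proof. The constraint.* Name the first $3p$ values

$$a_0<s_0<b_0<a_1<s_1<b_1<\dots<a_{p-1}<s_{p-1}<b_{p-1},$$

with indices taken modulo $p$. Let $f$ be one further value. For each $u$, the constraint $C$ allows

$$(a_u,a_u),\qquad(a_u,s_u),\qquad(s_u,b_{u+1}),\qquad(b_u,b_{u+1}),$$

and it allows nothing else. The row of $a_u$ is $\{a_u,s_u\}$ and the column of $b_{u+1}$ is $\{s_u,b_u\}$. All other rows and columns have at most one entry, so $C$ is row and column convex. A stretch can wait at $a_u$, pass through $s_u$, and then move cyclically through the $b$-values. Its last value then records, modulo $p$, where it passed through $s_u$.

*The states.* Let $Z$ be the set of *switches* $(i,s_u)$ with $m<i\le m+\min(m,p)$ and $u$ arbitrary. Thus $|Z|=p\min(m,p)$. For $k\in[1,m]$ put $\alpha_k=m+1-k$ and $\beta_k=n-m+k$. Let $R_k$ contain

- the value $f$ at every position,
- all $a$-values at the positions $[\alpha_k+1,\,n-m]$, and
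- all $b$-values at the positions $[m+1,\,\beta_k-1]$.

For a switch $z=(i,s_u)$, let $A_{k,z}=\{(\alpha_k,a_u),\,(\beta_k,b_{u+\beta_k-i})\}$. Note that $R_j\cup A_{j,z}\subseteq R_k$ whenever $j<k$. Define

$$P_{k,z}=R_k\cup A_{k,z}\cup\{z\},\qquad G_{k,z}=R_k\cup\{z\},\qquad Q_{k,z}=R_k\cup A_{k,z}\cup(Z\setminus\{z\}).$$

These states are coherent and contain $R_1$, which we take as the base state.

*The costs.* Mark the $2\alpha_k$ positions in $[1,\alpha_k]\cup[\beta_k,n]$. In the three states, a marked position offers only $f$, apart from the two pairs of $A_{k,z}$. The value $f$ occurs in no tuple of $C$. So a stretch that contains two marks must contain both pairs of $A_{k,z}$.

Such a stretch passes through a switch $(i',s_u)$ and reaches position $\beta_k$ with value $b_{u+\beta_k-i'}$. Hence $i'\equiv i\pmod p$. The switches occupy at most $p$ consecutive positions, so $i'=i$ and the switch is $z$.

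It follows that no stretch within $G_{k,z}$ or $Q_{k,z}$ contains two marks, and both states have least cost at least $2\alpha_k$. In $P_{k,z}$ there is a stretch from $\alpha_k$ through $z$ to $\beta_k$. Using $f$ elsewhere gives cost $2\alpha_k-1$.

*The clauses.* As $P_{k,z}\subseteq Q_{k,z}\cup G_{k,z}$, Lemma 2 gives a clause $c_{k,z}$ that fires at $Q_{k,z}$ but not at $G_{k,z}$, and whose head is in $U(G_{k,z})\setminus U(P_{k,z})$. We claim that these $m|Z|$ clauses are distinct. Suppose $c=c_{j,z'}=c_{k,z}$, where $j\le k$ and $(j,z')\ne(k,z)$.

*Case 1: $z'\ne z$.* Then $G_{j,z'}\subseteq Q_{k,z}$. As $c$ fires at $Q_{k,z}$, it fires at $G_{j,z'}$, a contradiction.

*Case 2: $z'=z$ and $j<k$.* Then $P_{j,z}\subseteq G_{k,z}$. So $h(c)\in U(G_{k,z})\subseteq U(P_{j,z})$, again a contradiction. □

**Corollary 3.** *For $d\ge n$, the worst case over $B$ and $C$ of the number of clauses needed to enforce DC on SEQBIN is $\Theta(n^2d)$. This order is attained with $B=\mathrm{TRUE}$ and a row and column convex $C$.*

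*Proof.* Combine Proposition 1 and Theorem 2. □

## 6 Conclusions

The linear time propagators for special cases of SEQBIN cannot be matched by decompositions when $N$ is a variable. Unit propagation needs $\Omega(nd\min(d,\sqrt n))$ clauses just to find the least number of changes in a sequence. The same holds for SMOOTH with a fixed threshold, and for INCREASINGNVALUE when $d\ge3n$. For $d\ge n$, monotonicity and convexity do not reduce the worst case number of clauses at all: it remains $\Theta(n^2d)$.

Several questions remain. For CHANGE with $d\ge\sqrt n$, there is a gap between our $\Omega(n^{3/2}d)$ bound and the $O(n^2d)$ upper bound. Our proofs do not cover a constant $N$, domains without holes, or the versions of CHANGE that count ascents or descents.

## References

1. G. Katsirelos, N. Narodytska, T. Walsh. The SeqBin constraint revisited. CP 2012. arXiv:1207.1811.
2. T. Petit, N. Beldiceanu, X. Lorca. A generalized arc-consistency algorithm for a class of counting constraints. IJCAI 2011. Revised edition: arXiv:1110.4719.
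3. C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh. Circuit complexity and decompositions of global constraints. IJCAI 2009. arXiv:0905.3757.
4. F. Bacchus. GAC via unit propagation. CP 2007.
5. C.-G. Quimper, T. Walsh. Global grammar constraints. CP 2006.
6. R. Asín, R. Nieuwenhuis, A. Oliveras, E. Rodríguez-Carbonell. Cardinality networks: a theoretical and empirical study. Constraints 16, 2011.
7. P. Kučera, P. Savický, V. Vorel. A lower bound on CNF encodings of the at-most-one constraint. arXiv:1704.08934.
8. A. Krapivin, B. Przybocki, B. Subercaseaux. Near-optimal encodings of cardinality constraints. arXiv:2603.28954.
9. B. P. Cavalar, I. C. Oliveira. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117.
10. M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. SIAM Journal on Discrete Mathematics 3, 1990.
11. M. S. Paterson. Complexity of monotone networks for Boolean matrix product. Theoretical Computer Science 1, 1975.
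12. K. Mehlhorn, Z. Galil. Monotone switching circuits and Boolean matrix product. Computing 16, 1976.
13. A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. Doklady Akademii Nauk SSSR 281, 1985.
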